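\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Sharp analysis of fully grown extremely randomized trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremely randomized trees (Extra-Trees) are grown on the whole sample until each leaf holds a bounded number of observations, and their splits are chosen with the same responses that are later averaged. We determine how fast this forest converges. Suppose that there are $d\geq2$ features and that the conditional law of the response is H\"older continuous in them. We show that the forest converges to a location functional of that law, which is the conditional mean when the noise is symmetric, with mean squared error at most $(\log n)^{-(d-1)/2}$ times a power of $\log\log n$. No honesty, subsampling, additivity or impurity decrease condition is needed. For leaves with one observation, we prove a lower bound that matches up to a power of $\log\log n$. The exponent $(d-1)/2$ is the one that Klusowski obtained for the estimation error of centered random forests, so this simple model correctly predicts the variance reduction of an algorithm in everyday use.
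\end{abstract}

\section{Introduction}

Forests of deep trees often predict well although each of their trees overfits \cite{breiman2001,wyner}. The usual explanation is that averaging removes the variance, but the amount it removes has been computed mainly in simplified models. In Breiman's centered model \cite{breiman2004}, a node is halved along a random feature. Biau \cite{biau} showed that averaging such trees reduces the estimation error by a logarithmic factor. Klusowski \cite{klusowski} improved the factor to $(\log n)^{-(d-1)/2}$ and noted that it persists when the leaves hold one observation on average.

The purpose of such a model is to tell us about the forests used in practice, whose splits depend on the responses. In this paper we carry out that step for the Extra-Trees algorithm of Geurts, Ernst and Wehenkel \cite{geurts}. At each node the algorithm draws $K$ random cuts and keeps the best one according to the CART criterion. It stops at nodes with fewer than $n_{\min}$ observations and does not resample. The default for regression is $K=d$, with $n_{\min}=5$ in \cite{geurts} and $n_{\min}=2$ in scikit-learn. When $n_{\min}=2$, the forest interpolates the data.

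Let $\calD_n=\{(\bX_i,Y_i)\}_{i\leq n}$ be an i.i.d.\ sample from a law $\Prob_{\bX,Y}$ on $[0,1]^d\times\mathbb R$, where $d\geq2$ is fixed. Write $\nu_\bx$ for the law of $Y$ given $\bX=\bx$, $f(\bx)$ for its mean, and $\lambda$ for Lebesgue measure. Fix constants $B>1$ and $0<\beta\leq1$.

\begin{assumption}\label{as:data}
The input has a density $p$ with $1/B\leq p\leq B$. Every $\nu_\bx$ has variance at least $1/B$ and satisfies $\int e^{|y|/B}\,\nu_\bx(dy)\leq B$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For all $\bx,\bz$, we have $|p(\bx)-p(\bz)|+\|\nu_\bx-\nu_\bz\|_{\rm TV}\leq B\|\bx-\bz\|_\infty^\beta$.
\end{assumption}

The conditions on $\nu_\bx$ cover $Y=f(\bX)+\sigma(\bX)\varepsilon$ with $f$ and $\sigma>0$ H\"older and $\varepsilon$ Gaussian, Laplace or centered exponential. They also cover binary responses whose success probability is H\"older and lies strictly between $0$ and $1$.

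\paragraph{New contributions.} Let $\widehat Y$ be the Extra-Trees forest, with any fixed $1\leq K\leq d$ and $n_{\min}\geq2$.
\begin{enumerate}[(a)]
\item We identify what the forest estimates. Its limit at $\bx$ is $T(\nu_\bx)$, for an affine equivariant functional $T$ that depends only on $d$, $K$ and $n_{\min}$. The limit is $f(\bx)$ if the noise is symmetric or $K=1$.
\item We prove that
\begin{equation}\label{eq:rate}
\E\big[(\widehat Y(\bX)-T(\nu_\bX))^2\big]\leq \frac{C(\log\log n)^C}{(\log n)^{(d-1)/2}}.
\end{equation}
\item For $n_{\min}=2$ and every $K$, we show that the exponent $(d-1)/2$ cannot be increased, even if $Y$ is independent of $\bX$.
\end{enumerate}

For centered forests, the factor $(\log n)^{-(d-1)/2}$ is essentially the probability that two independent multinomial vectors are close, so that two leaves have nearly the same shape. That calculation is unavailable here. The data in a node are biased by the choices that produced it, and two trees that look at the same responses tend to make the same choices. Our starting point is that a choice among $K$ cuts carries at most $\log K$ units of information, which the two daughters must share. The selection bias in a typical node therefore stays bounded at every depth. From this we deduce that a tree forgets its past, and that the shapes of two trees drift apart like independent random walks.

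\paragraph{Related results.} The closest result is due to Arnould, Boyer and Scornet \cite[Theorem 5.1]{arnould}. Building on \cite{klusowski}, they obtain the rate $O((\log n)^{-(d-1)/2})$ for interpolating median forests, whose splits ignore the responses. They leave the variance of response-dependent forests open. Lin and Jeon \cite{lin} give a lower bound of order $(\log n)^{-(d-1)}$ for nonadaptive forests with bounded leaves, and the lower bound in \cite{klusowski} has the same order.

For response-dependent splits, the consistency theorems of \cite{scornet,wager,chi} rely on a vanishing subsampling fraction or on limited depth. Blum, Hiabu, Mammen and Meyer \cite{blum} prove consistency of Extra-Trees of depth at most $c\log n$, under a probabilistic impurity decrease condition on $f$. In that regime a single tree is already consistent. Mei, Fan, Leng and Lv \cite{mei} study the overlap of trees grown with the population criterion in a sparse linear model. Settings in which deep forests fail are described in \cite{tang}. We know of no earlier rate for fully grown Extra-Trees with $K\geq2$.

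Several of our tools are adapted from other fields. Measuring selection bias by information is familiar in adaptive data analysis \cite{russo}. Lemma \ref{lm:mix} follows the drift and minorization scheme for Markov chains \cite{meyn}. Running two walks in one environment \cite{bolthausen,rassoul} and extracting steps that ignore the environment \cite{comets} are standard for random walks in random environments. Lemma \ref{lm:ball} uses a supersolution, as in \cite{armstrong}.

\paragraph{Organization.} Section \ref{sec:forests} defines the algorithm and the notation. Section \ref{sec:main} constructs $T$ and proves \eqref{eq:rate}. Section \ref{sec:tight} contains the lower bound. The supporting lemmas are stated and proved in Appendix \ref{app}.

\section{Random forests}\label{sec:forests}

A cut that divides the $N$ observations of a node into groups of sizes $N_1,N_2$, with mean responses $\overline Y_1,\overline Y_2$, decreases the sum of squares by $Z^2$, where
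\[
Z=\sqrt{N_1N_2/N}\,(\overline Y_1-\overline Y_2).
\]
We put $Z=0$ if a group is empty. We write $Z_j(u)$ for the cut along feature $j$ at relative position $u\in(0,1)$ in the node.

\paragraph{Extremely randomized tree.}
\begin{enumerate}[(i)]
\item The root is $[0,1]^d$ and contains the whole sample.
\item A node with fewer than $n_{\min}$ observations is a leaf. At any other node, draw $K$ distinct features in random order. For each, draw a threshold uniformly between its smallest and largest observed values in the node.
\item Split at the candidate with the largest $|Z|$, taking the earliest in case of a tie.
\item Apply (ii) and (iii) to both daughters.
\end{enumerate}
The tree prediction $\widehat Y(\bx;\Theta)$ is the mean response in the leaf containing $\bx$, where $\Theta$ is the randomization. Stopping at nodes with constant responses would not change it. The forest is $\widehat Y(\bx)=\E_\Theta[\widehat Y(\bx;\Theta)]$.

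Only the path to the test point matters, so we take $\Theta$ to be an i.i.d.\ sequence with one term for each step of that path. Each term also carries a spare uniform variable. Since $p\leq B$, we may take the test point $\bX$ to be \emph{uniform} in all proofs.

\paragraph{The auxiliary tree.} The auxiliary tree draws thresholds uniformly from the whole side of the node and never stops. We generate step (ii) by redrawing such a threshold until it falls within the range of the data. The two trees then agree until they meet a node with fewer than $n_{\min}$ observations or a candidate with an empty daughter.

Let $\bt_0\supset\bt_1\supset\cdots$ be the nodes of the auxiliary tree that contain $\bX$. The \emph{history} of $\bt_k$ lists the candidates, winners and daughters in the first $k$ steps. Given this history and the data, $\bX$ is uniform on $\bt_k$.

A box $\bt$ with side lengths $h_j$ has \emph{level} $-\log\lambda(\bt)$. Its \emph{shape} is the orthogonal projection of $(-\log h_j)_{j\leq d}$ on $\mathbb H=\{s\in\mathbb R^d:\sum_js_j=0\}$. The shapes of nested boxes differ in Euclidean norm by at most the difference of their levels. Let $\bt(v)$ be the first node of level at least $v$, and $S(v)$ its shape. The \emph{overshoot} is the amount by which its level exceeds $v$. Primes refer to a second tree with the same data and test point and an independent $\Theta'$. As in \cite{klusowski}, the identity $2\max\{a,a'\}=a+a'+|a-a'|$ gives
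\begin{equation}\label{eq:overlap}
\lambda(\bt(v)\cap\bt'(v))\leq\exp\big(-v-\tfrac12|S(v)-S'(v)|\big).
\end{equation}

\paragraph{Conventions.} Constants $c,C>0$ depend only on $d,n_{\min},B,\beta$ and may change between occurrences. We take $n$ large and put
\[
L=\log n,\quad r=\log^2L,\quad g=r^3,\quad \ell=L/r^{3d},\quad v_0=L-\ell/10,\quad v_*=L-r.
\]
A quantity is \emph{negligible} if it is $O(L^{-a})$ for every $a$, uniformly in the levels and boxes involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Every fixed moment of a prediction or a shape is bounded by a power of $L$, since responses and overshoots have exponential tails (Lemma \ref{lm:info}). Events of negligible probability therefore contribute negligibly to their moments and, w.o.p., to their conditional moments.

\paragraph{Local functionals.} A \emph{local functional at level $w$} is a random variable $G$, bounded by a fixed power of $L$, that is determined by three things: the level of $\bt(w)$; the data in $\bt(w)$ and the point $\bX$, after $\bt(w)$ is rescaled to the unit cube; and the randomization from $\bt(w)$ onward.

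Let $\mu^\bz$ be the law of a Poisson process of constant intensity $np(\bz)$ with i.i.d.\ responses drawn from $\nu_\bz$. We write $\avg G_\bz$ for the mean of $G$ when the data in $[0,1]^d$ have law $\mu^\bz$.

One example is $G=S(w')-S(w)$ for $w\leq w'\leq L$. (We replace it by zero on the negligible event $|G|>2L$.) Symmetry under permutations of the features shows that
\begin{equation}\label{eq:sym}
\avg G_\bz=0\quad\text{and}\quad\avg{GG^\top}_\bz\text{ is a multiple of the identity on }\mathbb H.
\end{equation}
Another is $G_*$, the prediction at $\bX$ of the algorithm (ii)--(iv) started from $\bt(v_*)$, clipped to $[-r^2,r^2]$. An empty node predicts zero. Lemma \ref{lm:box}(c) shows that $\widehat Y(\bX;\Theta)=G_*$ w.o.p.

\section{Main results}\label{sec:main}

\subsection{The limit of the forest}

Let $T_N(\nu)$ be the expected prediction, at a uniform test point, of a tree grown on a Poisson$(N)$ number of uniform inputs with independent responses of law $\nu$.

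\begin{theorem}\label{th:limit}
If $\nu$ satisfies the bounds in Assumption \ref{as:data}, then $T(\nu)=\lim_{N\to\infty}T_N(\nu)$ exists, and $|T_N(\nu)-T(\nu)|=O((\log N)^{-a})$ for every $a$, uniformly in $\nu$. The functional $T$ commutes with invertible affine maps of $\mathbb R$. It equals the mean if $\nu$ is symmetric about its mean or if $K=1$.
\end{theorem}

\begin{proof}
Take $p\equiv1$ and $\nu_\bx\equiv\nu$. For $e^{\sqrt L}\leq N\leq n$, a box of level $L-\log N$ with data of law $\mu^\bz$ is a rescaled copy of the experiment defining $T_N$. By Lemmas \ref{lm:box}(c) and \ref{lm:mix}, $T_N(\nu)-\avg{G_*}_\bz$ is negligible. Hence so is $T_N(\nu)-T_n(\nu)$. Applying this along $n,n^2,n^4,\dots$ and summing gives the limit and the rate.

An invertible affine map of the responses multiplies every $|Z|$ by the same factor, so it leaves the partition unchanged. This gives equivariance, and a reflection gives the symmetric case. If $K=1$, the partition is independent of the responses.
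\end{proof}

\subsection{The rate of convergence}

\begin{theorem}[Extremely randomized trees]\label{th:upper}
Let $d\geq2$, $1\leq K\leq d$ and $n_{\min}\geq2$. Under Assumptions \ref{as:data} and \ref{as:smooth}, for all large $n$,
\[
\E\big[(\widehat Y(\bX)-T(\nu_\bX))^2\big]\leq C(\log\log n)^C(\log n)^{-(d-1)/2}.
\]
In particular, this bounds $\E[(\widehat Y(\bX)-f(\bX))^2]$ if the noise is conditionally symmetric or $K=1$.
\end{theorem}

\begin{proof}
Let $\calF_v$ be generated by $\bX$ and the histories of $\bt(v)$ and $\bt'(v)$. Let $\bz$ and $\bz'$ be the centers of $\bt(v_0)$ and $\bt'(v_0)$. Take the block length $b\in[g^2,g^C]$ from Lemma \ref{lm:spread}. Put $v_i=v_0+ib$ for $0\leq i\leq I$, where $v_*-2b<v_I\leq v_*-b$. Then $L/r^C\leq I\leq L$.

We first reduce the risk to a statement about shapes. The two trees are independent given the data and $\bX$, so up to a negligible term
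\[
\E\big[(\widehat Y(\bX)-T(\nu_\bX))^2\big]=\E\big[(G_*-T(\nu_\bX))(G_*'-T(\nu_\bX))\big].
\]
By Lemma \ref{lm:box}(c) and Theorem \ref{th:limit}, $\avg{G_*}_\bz-T(\nu_\bz)$ is negligible for every $\bz$. In particular $|T(\nu_\bz)|\leq r^2+1$. By Lemma \ref{lm:diam}, $\|\bz-\bX\|_\infty\leq e^{-r\ell}$ w.o.p. In that case the experiments defining $T_N(\nu_\bz)$ and $T_N(\nu_\bX)$, for $N=e^{\sqrt L}$, can be coupled to agree w.o.p. Thus $\avg{G_*}_\bz-T(\nu_\bX)$ is negligible w.o.p.

Now apply Lemma \ref{lm:two}(b) with $v=v_I$ and $v'=v_*$. The event $|S(v_I)-S'(v_I)|\geq4b+2g$ contributes negligibly to the risk. Up to a negligible term, therefore,
\begin{equation}\label{eq:collision}
\E\big[(\widehat Y(\bX)-T(\nu_\bX))^2\big]\leq Cr^4\,\Prob\big(|S(v_I)-S'(v_I)|<4b+2g\big).
\end{equation}

To bound this probability, consider the $\mathbb H$-valued martingales
\[
M_i=\E[S(v_*)\mid\calF_{v_i}],\qquad M_i'=\E[S'(v_*)\mid\calF_{v_i}],\qquad D_i=M_i-M_i'.
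\]
By Lemma \ref{lm:two}(a) and \eqref{eq:sym}, the conditional mean of $S(v_*)-S(v_i+g)$ is negligible w.o.p. Overshoots are at most $r$ w.o.p. Hence, w.o.p.,
\begin{equation}\label{eq:corrector}
|M_i-S(v_i)|\leq2g,\qquad|M_i'-S'(v_i)|\leq2g.
\end{equation}
Let $G_i=S(v_{i+1})-S(v_i+g)$ and $\Delta_i=D_{i+1}-D_i$. It follows that, w.o.p.,
\[
|\Delta_i-(G_i-G_i')|\leq12g,\qquad|\Delta_i|\leq5b.
\]
By \eqref{eq:sym}, we can define an $\calF_{v_0}$-measurable $s_i\geq0$ by
\[
\avg{G_iG_i^\top}_\bz+\avg{G_i'G_i'^\top}_{\bz'}=s_i^2\,\mathrm{Id}.
\]
Lemmas \ref{lm:two}(a) and \ref{lm:spread} give $cg^2\leq s_i\leq5b$ and $\E[|\Delta_i|^2\mid\calF_{v_i}]\geq1$ w.o.p.

On $\{|D_i|\geq5b\}$, \eqref{eq:corrector} lets us apply Lemma \ref{lm:two}(b) with $v'=v_{i+1}$, so $\E[G_iG_i'^\top\mid\calF_{v_i}]$ is negligible. On this event, w.o.p.,
\[
\big\|\E[\Delta_i\Delta_i^\top\mid\calF_{v_i}]-s_i^2\,\mathrm{Id}\big\|\leq Cg(s_i+g)\leq s_i^2/r.
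\]
Lemma \ref{lm:ball} now applies with $A=5b$ and $m=d-1$. It gives $\Prob(|D_I|\leq5b)\leq r^CL^{-(d-1)/2}$. Together with \eqref{eq:collision} and \eqref{eq:corrector}, this proves the theorem.
\end{proof}

\begin{remark}
Averaging only $J$ trees adds at most $Cr^4/J$ to the risk. So $(\log n)^{(d-1)/2}$ trees are enough for the rate in Theorem \ref{th:upper}.
\end{remark}

\begin{remark}
We do not claim that $T$ is the mean for skewed laws when $K\geq2$. However, if $Y=f(\bX)+\varepsilon$ with $\varepsilon$ independent of $\bX$, equivariance shows that $T(\nu_\bx)-f(\bx)$ is constant. The mean residual on a holdout set of size $\sqrt n$ removes this constant, and the corrected forest estimates $f$ at the same rate.
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Forest & Splits use & Upper bound & Lower bound\\
\midrule
Centered \cite{klusowski} (estimation error) & no data & $(d-1)/2$ & $d-1$\\
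Median \cite{arnould,lin} & inputs & $(d-1)/2$ & $d-1$\\
Extra-Trees (this paper) & inputs and responses & $(d-1)/2$ & $(d-1)/2$\\
\bottomrule
\end{tabular}
\caption{Exponents $a$ in bounds of the form $(\log n)^{-a+o(1)}$ for fully grown forests.}
\end{table}

\section{Tightness of bounds}\label{sec:tight}

For nonadaptive forests the variance is proportional to a sum of squared weights. Here the weights depend on the responses, and cancellation is possible. We rule it out by correlating the forest with the responses in a hyperbolic neighborhood of $\bX$. Such neighborhoods go back to \cite{lin}.

\begin{theorem}\label{th:lower}
Let $d\geq2$, $1\leq K\leq d$ and $n_{\min}=2$. Suppose that $\bX$ is uniform and that $Y$ is independent of $\bX$, with a law $\nu$ satisfying Assumption \ref{as:data}. There is $c>0$ such that, for all large $n$,
\[
\E\big[\mathrm{Var}(\widehat Y(\bX)\mid\bX)\big]\geq c\,(\log\log n)^{-6(d-1)}(\log n)^{-(d-1)/2}.
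\]
\end{theorem}

\begin{proof}
Constants may depend on $\nu$. Choose a bounded, compactly supported $\chi$ with $\int\chi\,d\nu=0$ and $\int y\chi(y)\,\nu(dy)=1$. Put $a=g\sqrt L$. For a constant $s\geq1$ to be fixed later, let
\[
\Lambda=\Big\{\bz\in[0,1]^d:\ n\prod_j|\bz^{(j)}-\bX^{(j)}|\leq e^{-s},\ \ \|\bz-\bX\|_\infty\leq n^{-1/d}e^a\Big\}
\]
and $\Psi=\sum_i\chi(Y_i)\one\{\bX_i\in\Lambda\}$. In a box of volume $V$ with a vertex at $\bX$, the set where $\prod_j|\bz^{(j)}-\bX^{(j)}|\leq\theta$ has volume
\begin{equation}\label{eq:cross}
\min\{\theta,V\}\sum_{i=0}^{d-1}\frac{\log_+^i(V/\theta)}{i!}.
\end{equation}
Thus $\E[\Psi\mid\bX]=0$ and $\E\Psi^2\leq Ca^{d-1}$. By the Cauchy--Schwarz inequality, it suffices to show that $\E[\widehat Y(\bX)\Psi]\geq c$.

Let $\widehat Y^{0}$ be the tree prediction at $\bX$ from $n-1$ observations. Let $\widehat Y^{\bz,y}$ be the prediction with the same randomization after $(\bz,y)$ is added. By exchangeability,
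\begin{equation}\label{eq:add}
\E[\widehat Y(\bX)\Psi]=n\,\E\int_\Lambda\int(\widehat Y^{\bz,y}-\widehat Y^0)\chi(y)\,\nu(dy)\,d\bz.
\end{equation}
In what follows, nodes refer to the tree on $n-1$ observations.

First we bound their shapes. Let $M(v)$ be the conditional mean of $S(v_*)$ given the history of $\bt(v)$. By Lemma \ref{lm:info}, the conditional law of the data in $\bt(v)$ has mean relative entropy at most $CL$. Lemma \ref{lm:mix} and \eqref{eq:sym} then give $|M(v)-S(v)|\leq2g$ w.o.p., for $v\leq v_*-g$. Summing orthogonal increments along $v=0,g,2g,\dots$ yields $\E|S(v_*)|^2\leq CgL$. So, with probability $1-o(1)$, the second constraint in the definition of $\Lambda$ holds throughout $\bt(v_*)$.

Call an integer $k$ \emph{good} if the following hold.
\begin{enumerate}[(i)]
\item Every strict ancestor of $\bt(L-k)$ has $N\geq e^k/2$ observations, has responses bounded by $N^{1/20}$, and is $N^{-1/20}$-stable in the sense of Lemma \ref{lm:box}.
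\item The node $\bt(L-k)$ has level at most $L$ and at most $2e^k$ observations, with responses bounded by $k^2$. In each coordinate $j$, the point $\bX$ is at distance at least $e^{-2k}h_j$ from these observations and from the faces, where $h_j$ is the side length.
\end{enumerate}
By Lemmas \ref{lm:info} and \ref{lm:box}(a), a given $k\leq r$ fails to be good with probability at most $Ce^{-ck}$. Let $\mathsf k$ be the smallest good integer in $[k_0,r]$, for a large constant $k_0$. It exists w.o.p.\ and has bounded moments. The event that it does not exist contributes negligibly to \eqref{eq:add}. Put $\bt=\bt(L-\mathsf k)$.

For $y$ in the support of $\chi$, adding $(\bz,y)$ changes a statistic at a strict ancestor of $\bt$ by at most $CN^{-2/5}$. This is less than half the margin $N^{-3/20}$ given by stability, so both trees reach $\bt$. Hence
\[
|\widehat Y^{\bz,y}-\widehat Y^0|\leq C\mathsf k^2\,\one\{\bz\in\bt\}.
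\]
For a good $k$, call $\{\bz:|\bz^{(j)}-\bX^{(j)}|\leq e^{-4k-\sqrt s}h_j\text{ for all }j\}$ the \emph{core} of $\bt(L-k)$. Take $\bz$ in the core. Any later node holding $\bz$ and another observation has data range at least $e^{-2k}h_j/2$ in coordinate $j$, and the path has at most $2e^k$ such nodes. Goodness of $k$ does not depend on the later randomization. So the conditional probability that $\bz$ is separated from $\bX$ is at most $4Ke^{-k-\sqrt s}$. If they are not separated, then $\widehat Y^{\bz,y}=y$, and $\int(y-\widehat Y^0)\chi\,d\nu=1$.

Let $m_s=2^de^{-s}s^{d-1}/(d-1)!$. By \eqref{eq:cross}, we always have $n\lambda(\Lambda\cap\bt)\leq C\mathsf k^dm_s$. When the second constraint in $\Lambda$ holds throughout $\bt$, the intersections of $\Lambda$ with $\bt$ and with its core both have volume $n^{-1}m_s(1+O(\mathsf k^d/\sqrt s))$. Separations in the core contribute at most $Cm_s\sum_kk^{d+2}e^{-k-\sqrt s}$ to \eqref{eq:add}. Therefore
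\[
\E[\widehat Y(\bX)\Psi]=m_s\big(1+O(s^{-1/2})\big)+o(1)\qquad\text{as }n\to\infty,
\]
and it remains to fix $s$ large.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} show that, with uniform inputs and Gaussian noise, the worst-case prediction error of interpolating Extra-Trees over a H\"older ball is $(\log n)^{-(d-1)/2+o(1)}$. The exponent is the same for totally random trees ($K=1$) and for the greediest ones ($K=d$). In particular, no choice of $K$ reaches the order $(\log n)^{-(d-1)}$ of the Lin--Jeon bound. We leave open whether the powers of $\log\log n$ can be removed, and whether the lower bound extends to $n_{\min}>2$.

\appendix
\section{Supplementary results}\label{app}

\subsection{The data in a node}

Let $\mu$ be the law of a Poisson process of observations in a box $\bt_0$. We use the same symbol for its restrictions to smaller boxes. Start the auxiliary tree at $\bt_0$, with data of density $\rho_0$ with respect to $\mu$ and an independent uniform $\bX\in\bt_0$. Let $\rho_k$ be the conditional density of the data in $\bt_k$ given the history, and let $y_k$ be the level of $\bt_k$. Write $H(\rho)=\int\rho\log\rho\,d\mu$.

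\begin{lemma}\label{lm:info}
There are $q>1$ and $\theta<1$ such that the following holds, both for $V_k=1+H(\rho_k)$ and for $V_k=\|\rho_k\|_q$. If $v>y_0$ and $\bt_\tau=\bt(v)$, then
\begin{align}
\E\big[V_{k+1}e^{(y_{k+1}-y_k)/2}\mid\text{history of }\bt_k\big]&\leq\theta V_k+C,\label{eq:drift}\\
\E\sum_{k=0}^\tau V_ke^{(y_k-v)/2}&\leq C+CV_0e^{(y_0-v)/2}.\label{eq:sum}
\end{align}
If the data are $\calD_n$, $\mu$ has intensity $n\Prob_{\bX,Y}$ and $V_k=\|\rho_k\|_q$, then the expected sum over $1\leq k\leq\tau$ is at most $C$.
\end{lemma}

\begin{proof}
Condition on the history and on the next candidates, at relative positions $U_j$. Put $\alpha=\max_j\max\{U_j,1-U_j\}$. Suppose candidate $j$ wins on the event $E_j$, of conditional probability $\pi_j$. Let $\rho^j=\rho_k\one_{E_j}/\pi_j$, with marginals $\rho^j_\pm$ on the two daughters. A daughter is entered with probability equal to its relative volume. So the conditional expectation in \eqref{eq:drift} is at most
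\[
\sqrt\alpha\,\sum_j\pi_j\big(V(\rho_+^j)+V(\rho_-^j)\big),\qquad\text{where }\E\sqrt\alpha<1.
\]
For entropy, we have $\sum_j\pi_jH(\rho^j)\leq H(\rho_k)+\log K$. Also $H(\rho_+)+H(\rho_-)\leq H(\rho)$ for every $\rho$, because the daughters are independent under $\mu$. This gives \eqref{eq:drift}.

For the norm, let $q'$ be conjugate to $q$. H\"older's inequality gives $\sum_j\pi_j\|\rho^j\|_q\leq K^{1/q'}\|\rho_k\|_q$. For any density $\rho$, let $F_\pm=\{\rho_\pm>2^{q'}\}$. Then $\mu(F_\pm)\leq2^{-q'}$ and $\|\rho_\pm\one_{F_\pm^c}\|_q\leq2$. Choose $\varphi_\pm\geq0$, depending on the respective daughters and supported on $F_\pm$, with $\|\varphi_\pm\|_{q'}\leq1$ and $\int\rho_\pm\varphi_\pm\,d\mu=\|\rho_\pm\one_{F_\pm}\|_q$. By independence,
\[
\int(\varphi_++\varphi_-)^{q'}d\mu\leq2+2^{q'-1}\big(\mu(F_+)+\mu(F_-)\big)\leq3.
\]
Hence $\|\rho_+\|_q+\|\rho_-\|_q\leq3^{1/q'}\|\rho\|_q+4$. Taking $q'$ so large that $(3K)^{1/q'}\E\sqrt\alpha<1$ gives \eqref{eq:drift}.

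At each step, all $U_j$ lie in $[1/3,2/3]$ with probability at least $3^{-d}$, and then the level rises by at least $\log(3/2)$. So the expected number of nodes per unit of level is bounded, and $\E\sum_{k<\tau}e^{y_k/2}\leq Ce^{v/2}$. Multiplying \eqref{eq:drift} by $e^{y_k/2}\one\{k<\tau\}$ and summing gives \eqref{eq:sum}.

Finally, $\calD_n$ is the Poisson process conditioned to have $n$ points. Its restriction to a box $\bt$ has density at most $C(1-\lambda(\bt))^{-1/2}$, by the usual bound on Poisson probabilities. Thus $\E[V_1e^{y_1/2}]\leq C$, and we can start the summation at $k=1$.
\end{proof}

By \eqref{eq:sum}, overshoots have exponential tails. We will also use the following \emph{transfer principle}. Consider an event determined by the data in $\bt_k$, the position of $\bX$ in $\bt_k$, and fresh randomization. If it has probability at most $\eta$ when the data have law $\mu$, then by H\"older's inequality its conditional probability given the history is at most $\|\rho_k\|_q\eta^{1/q'}$. Suppose that this holds for every possible node, and that the data are $\calD_n$ or have law $\mu$. Then the event occurs at $\bt(v)$, or at any non-root node with level in $[v-1,v)$, with probability at most $C\eta^c$.

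Call a node with $N\geq1$ observations \emph{$\eta$-stable} if every candidate leaves at least $\eta^2N$ observations on each side, and the values $|Z|$ of distinct candidates differ by at least $\eta^3$.

\begin{lemma}\label{lm:box}
Let a fixed box contain $N$ i.i.d.\ observations from the model restricted to it.
\begin{enumerate}[(a)]
\item If $\eta\geq N^{-1/6}$, the box is $\eta$-stable with probability at least $1-C\eta$. Also $\Prob(|Z_j(u)|<\eta)\leq C\eta$ for $u\in[\eta,1-\eta]$.
\item Suppose that feature $j$ is uniform on its side and independent of the response. If $\eta\geq N^{-c}$, then $\lambda\{u:|Z_j(u)|<\eta\}\geq\eta^{12}$ with probability at least $1-C\eta$.
\end{enumerate}
Along the path to $\bX$, with data $\calD_n$ or data of law $\mu^\bz$, we have the following.
\begin{enumerate}
\item[(c)] W.o.p., all nodes of level below $v_*$ are $e^{-r/100}$-stable, and $\widehat Y(\bX;\Theta)=G_*$.
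\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small.

(a) With probability $1-C\eta$, all relative positions lie in $[\eta,1-\eta]$, each side of a candidate has at least $c\eta N$ observations, and each quadrant formed by two candidates has at least $c\eta^2N$. Given the inputs, $Z=\sum_ia_iY_i$ for a unit vector $a$ with $c\sqrt{\eta/N}\leq|a_i|\leq C/\sqrt{\eta N}$. For two candidates and either sign, $a_i$ and $\pm a_i'$ have the same sign on some quadrant. Hence $|a\pm a'|^2\geq c\eta^3$. The Berry--Esseen theorem gives
\[
\Prob(|Z\pm Z'|\leq\eta^3\mid\text{inputs})\leq C\eta^{-3/2}\big(\eta^3+(\eta N)^{-1/2}\big)\leq C\eta.
\]
The bound for a single statistic follows in the same way.

(b) The responses, ordered by feature $j$, are i.i.d.\ with bounded moments and variance $\sigma^2\geq1/B$. We use the Skorokhod embedding for their partial sums and the Dvoretzky--Kiefer--Wolfowitz inequality for the ranks. These provide a Brownian bridge $W$ and $c_1>0$ such that, with probability $1-CN^{-c_1}$,
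\[
\Big|Z_j(u)-\frac{\sigma W(u)}{\sqrt{u(1-u)}}\Big|\leq N^{-c_1}\qquad\text{for }N^{-c_1}\leq u\leq1/2.
\]
With probability $1-C\eta$, the bridge has a zero $u_0\in[\eta^3,1/3]$, by the arcsine law, and has $1/3$-H\"older constant at most $1/\eta$. Then $|Z_j|\leq C\eta^{3/2}+N^{-c_1}<\eta$ on $[u_0,u_0+\eta^{12}]$, provided that $\eta^3\geq N^{-c_1}$.

(c) Apply (a) at the root and the transfer principle at each of at most $L$ unit ranges of level. The same principle shows that, w.o.p., all these nodes have at least $n_{\min}$ observations and the responses in $\bt(v_*)$ are bounded by $r^2$. The algorithm then follows the auxiliary tree down to $\bt(v_*)$, and the clipping has no effect.
\end{proof}

\begin{lemma}\label{lm:diam}
W.o.p., every side of $\bt(L-\ell)$ has length at most $e^{-r\ell}$.
\end{lemma}

\begin{proof}
Put $\ell_i=L/r^{3i}$. We show by induction that, w.o.p., at least $i$ sides of $\bt(L-\ell_i)$ have length at most $e^{-r\ell_i}$. For $i=1$ this follows from the volume. Given $i<d$ such sides, let $J$ be the set of the other features, and fix $j_0\in J$.

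Consider a node between levels $L-\ell_i$ and $L-\ell_{i+1}$ with $\|\rho\|_q\leq R$, where $R$ is a constant. For $j\notin J$, Assumption \ref{as:smooth} shows that $\mu$ on this node is within total variation $Ce^{\ell_i-\beta r\ell_i}$ of a Poisson process whose intensity does not depend on feature $j$. So, with $\mu$-probability $1-C\eta$, the conclusion of Lemma \ref{lm:box}(b) holds for all $j\notin J$, and $|Z_{j_0}(u)|\geq\eta$ for at least half of $u\in[1/3,2/3]$. For a small constant $\eta=\eta(R)$, these events have conditional probability at least $1/2$ given the history.

With a further probability at least $c$, feature $j_0$ is offered with $|Z|\geq\eta$, all candidates in $J$ lie in the middle third, and all others have $|Z|<\eta$. A side in $J$ then shrinks by a factor of at most $2/3$. Call this a success.

Divide the range of levels into stretches $[v,v+5r]$. W.o.p., each stretch starts with $\|\rho\|_q\leq e^r$ and overshoot at most $r$. Given such a start, \eqref{eq:sum} shows that, with probability at least $1/2$, both the norm and the overshoot at $\bt(v+4r)$ are at most a suitable $R$. Each stretch thus contains a success with conditional probability at least $c$. By Azuma's inequality, there are w.o.p.\ at least $c\ell_i/r$ successes. Some side in $J$ therefore ends with length at most $e^{-c\ell_i/r}\leq e^{-r\ell_{i+1}}$.
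\end{proof}

\subsection{Loss of memory}

Lemma \ref{lm:box}(b) allows almost any prescribed cut to win. We use this to isolate an event on which the tree moves to a small box chosen without regard to the data.

Rescale a node to the unit cube. Let $0<\epsilon\leq1/10$, and let $\pi\leq\epsilon^{-2d}$ be a probability density on $[\epsilon^2,\epsilon]^d$. On boxes $Q=\ba+\prod_j[0,h_j]$ contained in $[\epsilon,1-\epsilon]^d$, define the measure
\[
\kappa(dQ)=\pi(\bh)\,d\bh\,d\ba/\lambda(Q).
\]
The measure $\lambda(Q)\kappa(dQ)$ has mass between $1-C\epsilon$ and $1$. For every $\bx$, the measure $\one\{\bx\in Q\}\kappa(dQ)$ has mass at most one. Call $\bx$ \emph{interior} if $\bx\in[2\epsilon,1-2\epsilon]^d$. For interior $\bx$, the last measure is a probability under which $\bh$ has density $\pi$ and the relative position of $\bx$ in $Q$ is uniform and independent of $\bh$.

\begin{lemma}\label{lm:reset}
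There are $\delta=\epsilon^C$, events $E_Q$ determined by the data in the node, and a \emph{reset} event $\calR$, determined by these data, the next $2d$ steps of the history and a spare uniform variable, such that
\begin{equation}\label{eq:reset}
\Prob(\calR,\ \bt_{2d}\in dQ\mid\text{data},\bX)=\delta\,\one_{E_Q}\one\{\bX\in Q\}\,\kappa(dQ).
\end{equation}
Suppose that the node has volume at least $\epsilon^{-C}/n$ and that its data have density $\rho$ with respect to $\mu^\bz$. Then the marginal $\tilde\rho_Q$ of $\rho\one_{E_Q}$ on $Q$ satisfies
\begin{equation}\label{eq:fresh}
\int\|\tilde\rho_Q-1\|_1\,\lambda(Q)\kappa(dQ)\leq\sqrt{2\epsilon H(\rho)}+C\min\Big\{\frac{1+H(\rho)}{\log(1/\epsilon)},\ \|\rho\|_q\,\epsilon^c\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Obtain $Q$ by cutting at its left and then its right face, for features $1,\dots,d$ in turn. With $\eta=\epsilon^2$, all these cuts have relative position in $[\eta,1-\eta]$. Let $E_Q$ be the event that, in each of the $2d$ boxes being cut, the prescribed cut has $|Z|\geq\eta$ and every feature satisfies the conclusion of Lemma \ref{lm:box}(b).

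The probability of following this route has the form $\omega(Q)\one\{\bX\in Q\}\,d\ba\,d\bh$, where $\omega$ depends on the data. On $E_Q$ we have $\omega(Q)\geq(\eta^{12d}/d)^{2d}$. After the route is followed, declare a reset with probability $\delta\one_{E_Q}\pi(\bh)/(\lambda(Q)\omega(Q))$. This is at most one for a suitable $\delta=\epsilon^C$, and \eqref{eq:reset} follows.

By Lemma \ref{lm:box}, $\mu^\bz(E_Q^c)\leq C\epsilon^2$. The entropy inequality $\int_E\rho\,d\mu\leq(H(\rho)+\log2)/\log(1/\mu(E))$ and H\"older's inequality bound $\int_{E_Q^c}\rho\,d\mu^\bz$ by the last term of \eqref{eq:fresh}.

Let $\rho_Q$ be the marginal of $\rho$ on $Q$. For fixed $\bh$, the translates of $Q$ by $\prod_jh_j\mathbb Z$ have disjoint interiors. Superadditivity of entropy therefore gives $\int H(\rho_Q)\,d\ba\leq\lambda(Q)H(\rho)\leq\epsilon H(\rho)$. The inequalities of Pinsker and Jensen yield the first term of \eqref{eq:fresh}.
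\end{proof}

The next lemma is conditional on the test point. This is needed because the two trees share it.

\begin{lemma}\label{lm:mix}
Let $G$ be a local functional at level $w\in[4r^2,v_*]$. Start the auxiliary tree in a box of level at most $w-4r^2$, with an independent uniform $\bX$, and with data of relative entropy at most $e^r$ with respect to $\mu^\bz$. Then $\E\big|\E[G\mid\bX]-\avg G_\bz\big|$ is negligible.
\end{lemma}

\begin{proof}
We may assume that $G$ is real and $|G|\leq1$. Define
\[
\Gamma(v)=\min_{a\in[-1,1]}\ \sup\ \E\big|\E[G\mid\bX]-a\big|,
\]
where the supremum is over starting boxes of level at most $v$ and data laws of entropy at most $e^r$. We prove that
\begin{equation}\label{eq:contract}
\Gamma(v)\leq(1-c)\Gamma(v+4r)+Ce^{-r}\qquad\text{if }v+4r\leq w.
\end{equation}
Iteration then gives $\Gamma(w-4r^2)\leq Ce^{-cr}$. The lemma follows, because the unit cube with data of law $\mu^\bz$ is one of the allowed starts.

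Write $\Gamma=\Gamma(v+4r)$, and let $a$ attain this minimum. For a box $\bt$ of level at most $v+4r$, let $u_\bt$ be the mean of $G-a$ given the data and the test point, when the tree starts at $\bt$. If $\rho$ is a probability density and $0\leq\rho'\leq\rho$, then
\begin{equation}\label{eq:sub}
\frac1{\lambda(\bt)}\int_\bt\Big|\int\rho'u_\bt\,d\mu^\bz\Big|\,d\bx\leq\Gamma\|\rho'\|_1+2e^{-r}(1+H(\rho)).
\end{equation}
Indeed, $\|\rho'\|_1H(\rho'/\|\rho'\|_1)\leq H(\rho)+\log2$. So either the normalized $\rho'$ is an allowed start, or $\|\rho'\|_1\leq e^{-r}(1+H(\rho))$.

Take any start allowed in $\Gamma(v)$ and run the tree to $\bt^*=\bt(v+2r)$, with overshoot $o$. By \eqref{eq:sum}, both $o$ and the entropy at $\bt^*$ are at most $R$, except with probability $C/R$. When they are, attempt a reset with $\epsilon\leq e^{-R}/10$ and
\[
h_1=\epsilon e^{o-R}U_1,\qquad h_j=\epsilon U_j\quad(j\geq2),
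\]
where the $U_j$ are independent and uniform on $[1/2,1]$. The law of the level of $Q$ then does not depend on $o$. Let $m$ be the mean of $G-a$ from a box with this random level, data of law $\mu^\bz$ and a uniform test point. Then $|m|\leq\Gamma$, and \emph{$m$ is the same for all starts}.

Given $\bX$ and the history of $\bt^*$, \eqref{eq:reset} shows that $(G-a)\one_\calR$ has mean
\[
\delta\int\one\{\bX\in Q\}\Big(\int\tilde\rho_Qu_Q\,d\mu^\bz\Big)\kappa(dQ).
\]
Write $\tilde\rho_Q=1+(\tilde\rho_Q-1)_+-(\tilde\rho_Q-1)_-$. The constant term contributes exactly $\delta m$ for interior $\bX$. The remaining $\bX$ cause an $L^1$ error of at most $C\epsilon\delta\Gamma$, since the boxes that contain such points have $\lambda\kappa$-mass at most $C\epsilon$. The other two terms are dominated by $\rho_Q$ and by $1$, so \eqref{eq:sub} and \eqref{eq:fresh} apply to them. Counting also the case in which no reset is attempted, we get
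\[
\E\big|\E[(G-a)\one_\calR\mid\bX]-\delta m\big|\leq\delta\zeta\Gamma+Ce^{-r},\qquad\Prob(\calR)\geq\delta(1-\zeta),
\]
where $\zeta=C\big(1/R+\sqrt{R\epsilon}+R/\log(1/\epsilon)\big)$. Fix the constants $R$ and then $\epsilon$ so that $\zeta\leq1/4$.

For $\calR^c$, condition on the history up to $2d$ steps after $\bt^*$. By \eqref{eq:drift}, the entropy there has bounded mean, and the level exceeds $v+4r$ with probability at most $Ce^{-r}$. Given this history, $\bX$ is uniform in the node and independent of the data and $\calR$. Hence \eqref{eq:sub} gives
\[
\E\big|\E[(G-a)\one_{\calR^c}\mid\bX]\big|\leq(1-\delta+\delta\zeta)\Gamma+Ce^{-r}.
\]
Adding the two bounds proves \eqref{eq:contract}, with $c=\delta/2$ and centering constant $a+\delta m\in[-1,1]$.
\end{proof}

\subsection{Two trees}

We return to the sample $\calD_n$. As in the proof of Theorem \ref{th:upper}, $\bz$ is the center of $\bt(v_0)$, and $\calF_v$ is generated by $\bX$ and the histories of $\bt(v)$ and $\bt'(v)$.

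\begin{lemma}\label{lm:two}
Let $v\geq v_0$, and let $G$ be a local functional of the first tree at a level $w\in[v+g,v_*]$.
\begin{enumerate}[(a)]
\item W.o.p., $\E[G\mid\calF_v]-\avg G_\bz$ is negligible.
\item Let $v\leq v'\leq v_*$. Let $G'$ be bounded by a power of $L$ and determined by $\calF_v$, the history of $\bt'(v')$ and, if $v'=v_*$, also $G_*'$. Then, w.o.p., $\E[(G-\avg G_\bz)G'\mid\calF_v]$ is negligible on the event $F=\{|S(v)-S'(v)|\geq2(v'-v+g)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bt^*=\bt(v+g/2)$, which has level at most $w-4r^2$ w.o.p. Let $\calG$ be generated by its history and by the data outside it. Given $\calG$, the point $\bX$ is uniform on $\bt^*$ and independent of the data inside.

Let $\mu$ have intensity $n\Prob_{\bX,Y}$. The sample has relative entropy at most $L$ with respect to $\mu$, and each step of the history adds at most $\log K$ on average. By the chain rule, the law of the data in $\bt^*$ given $\calG$ has mean entropy at most $CL$. So this entropy is at most $e^r$ w.o.p.

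On the event of Lemma \ref{lm:diam}, the restrictions of $\mu$ and $\mu^\bz$ to $\bt^*$ are within total variation $Ce^{\ell-\beta r\ell}$. Apply to the data in $\bt^*$ the Markov kernel of a maximal coupling from $\mu$ to $\mu^\bz$. By the transfer principle, w.o.p.\ nothing changes. By the data processing inequality, the new data have no more entropy with respect to $\mu^\bz$ than the old data had with respect to $\mu$. Lemma \ref{lm:mix} now shows that
\begin{equation}\label{eq:outside}
\E\big|\E[G\mid\calG,\bX,\Theta']-\avg G_\bz\big|\quad\text{is negligible.}
\end{equation}
We claim that, w.o.p., $(\calG,\bX,\Theta')$ recovers the history of $\bt'(v)$ and, on $F$, the value of $G'$. Testing against bounded $\calF_v$-measurable variables, we see that this claim and \eqref{eq:outside} give both parts of the lemma.

To prove the claim, run the second auxiliary tree with the data in $\bt^*$ deleted. By Bernstein's inequality and a union bound, w.o.p.\ the number $N(Q)$ of observations in every box $Q$ satisfies
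\[
cn\lambda(Q)-CL\leq N(Q)\leq C(n\lambda(Q)+L),\qquad\Big|\sum_{\bX_i\in Q}(Y_i-f(\bX_i))\Big|\leq CL\sqrt{N(Q)}.
\]
Consider a node $\bt'$ on the original second path, of level below $v_*$, with
\begin{equation}\label{eq:small}
\lambda(\bt'\cap\bt^*)\leq e^{-g/2}\lambda(\bt').
\end{equation}
A fraction $\phi\leq CLe^{-r}$ of its $N$ observations is deleted. By Lemma \ref{lm:box}(c), it is $\eta$-stable with $\eta=e^{-r/100}$.

Let $\Omega$ be the oscillation of $f$ on $\bt'$, and subtract a constant from the responses so that $|f|\leq\Omega$ there. A candidate's $Z$ is a combination of the two daughter sums. Its coefficients are at most $1/(\eta\sqrt N)$ in size, and deletion changes them by a relative amount at most $C\phi/\eta^2$. Therefore $Z$ changes by at most
\[
C\eta^{-3}\big(L\sqrt\phi+\Omega\phi\sqrt N\big).
\]
If $\bt'$ has level at least $L-\ell$, then $\Omega\sqrt N\leq1$ by Lemma \ref{lm:diam}, since our assumptions make $f$ H\"older with exponent $\beta/2$. Otherwise $N\geq ce^\ell$ and $\phi N\leq Ce^{\ell/10}$. In both cases the change is at most $e^{-r/3}<\eta^3/2$, so the winner is unchanged.

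All nodes of level below $v$ satisfy \eqref{eq:small}, so the history of $\bt'(v)$ is recovered. On $F$, \eqref{eq:overlap} gives $\lambda(\bt'(v)\cap\bt^*)\leq e^{-v'-g}$, so the history of $\bt'(v')$ is recovered too.

If $v'=v_*$, this intersection is a box around $\bX$ of volume at most $e^{r-g}/n$. The expected number of observations with $n\prod_j|\bX_i^{(j)}-\bX^{(j)}|\leq e^{r-g}$ is at most $CL^de^{r-g}$. So, w.o.p., nothing is deleted from $\bt'(v_*)$, and $G_*'$ is recovered as well.
\end{proof}

The next lemma shows that the common data cannot keep two trees together.

\begin{lemma}\label{lm:spread}
There is $b\in[g^2,g^C]$ with the following property. If $v_0\leq v\leq v_*-b$ and $G=S(v+b)-S(v+g)$, then w.o.p.
\[
\E[|G|^2\mid\calF_v]\geq g^4\qquad\text{and}\qquad\E[|G-G'|^2\mid\calF_v]\geq g^4.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=g^{-C_1}$, with $C_1$ chosen below, and let $\delta$ be as in Lemma \ref{lm:reset}. Put $J=\lceil4g^4\delta^{-2}\rceil$ and $b=(J+1)g$. At each level $y=v+ig$, $1\leq i\leq J$, consider the reset from $\bt(y)$ with $h_1=\epsilon^{3/2}U_1$ and $h_j=\epsilon U_j$ for $j\geq2$. The $U_j$ are again independent and uniform on $[1/2,1]$. Define the local functional
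\[
\psi_i=\delta^{-1}\one_\calR-\phi,\qquad\phi=\int\one_{E_Q}\one\{\bX\in Q\}\,\kappa(dQ)\in[0,1].
\]
By \eqref{eq:reset}, $\psi_i$ has mean zero given the data, $\bX$, $\Theta'$ and the randomization before $\bt(y)$.

Let $\mathbf e=(1,-1,0,\dots,0)$. We claim that $\E[\psi_i\,\mathbf e\cdot G\mid\calF_v]\geq1$ w.o.p. The part of $G$ before level $y$ contributes zero. By Lemma \ref{lm:two}(a), we may evaluate the rest with data of law $\mu^\bz$. Split it as $G_1+G_2$, where
\[
G_1=S(y+g)-S(y),\qquad G_2=S(v+b)-S(y+g).
\]

For $G_2$, apply Lemma \ref{lm:mix} and \eqref{eq:sym} conditionally on $\calR$ and the history after the $2d$ steps. This shows that $\E[\one_\calR G_2]$ is negligible. Apply them also conditionally on $E_Q$ and the history of $\bt(y)$. This shows that $\E[\one_{E_Q}\one\{\bX\in Q\}G_2]$ is negligible. In both cases the entropy condition holds w.o.p., because revealing one event adds at most $\log2$ to the mean entropy. Since $\delta^{-1}$ and the mass of $\kappa$ are at most $g^C$, $\E[\psi_iG_2]$ is negligible.

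For $G_1$, note that $|G_1|\leq2g$ w.o.p. By \eqref{eq:sum}, the right side of \eqref{eq:fresh} at $\bt(y)$ has mean at most $C\epsilon^c$. Under the weight $\delta^{-1}\one_\calR$, and up to total variation $C\epsilon^c$, the box $Q$ therefore has sides of law $\pi$, data of law $\mu^\bz$ and a uniform test point. From such a box, the further change of shape has mean zero by symmetry. Thus
\[
\delta^{-1}\E[\one_\calR\,\mathbf e\cdot G_1]=\E\log(h_2/h_1)+O(g\epsilon^c)=\tfrac12\log(1/\epsilon)+O(g\epsilon^c).
\]
Also $\E G_1=0$ and $\E[1-\phi]\leq C\epsilon^c$, so $\E[\phi G_1]=O(g\epsilon^c)$. Taking $C_1$ large proves the claim.

Let $\Psi=\sum_i\psi_i$. W.o.p., the $2d$ steps used by $\psi_i$ end before level $y+g$, so the cross terms in $\Psi^2$ have negligible conditional mean. Hence, w.o.p.,
\[
\E[\Psi^2\mid\calF_v]\leq2J\delta^{-2},\qquad\E[\Psi\,\mathbf e\cdot G\mid\calF_v]\geq J,\qquad\E[\Psi\,\mathbf e\cdot G'\mid\calF_v]=0.
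\]
By the Cauchy--Schwarz inequality, both second moments are at least $J\delta^2/4\geq g^4$.
\end{proof}

\begin{lemma}\label{lm:ball}
Let $r\leq A\leq r^C$ and $1\leq I\leq L$. Let $(D_i)_{i\leq I}$ be a martingale in $\mathbb R^m$ whose moments are bounded by powers of $L$. Write $\Delta_i=D_{i+1}-D_i$, and let $\Sigma_i$ be its conditional covariance. Let the numbers $s_i$ be known at time zero. Suppose that, w.o.p., for all $i<I$,
\[
|\Delta_i|\leq A,\qquad1\leq s_i\leq A,\qquad\operatorname{tr}\Sigma_i\geq1,\qquad\|\Sigma_i-s_i^2\,\mathrm{Id}\|\leq s_i^2/r\ \text{ if }|D_i|\geq A.
\]
Then $\Prob(|D_I|\leq A)\leq CA^{8m}I^{-m/2}$.
\end{lemma}

\begin{proof}
Let $\gamma=1/\log L$, so that $\gamma^2=1/r$. Put $\alpha=m(1-2\gamma)/2$ and $\tau_i=A^{15}+\sum_{k=i}^{I-1}s_k^2$, and define
\[
F(y)=\frac{1-\gamma}2|y|^2+A^5\sqrt{A^2+|y|^2},\qquad\Phi_i=\tau_i^{-\alpha}e^{-F(D_i)/\tau_i}\leq1.
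\]
We show that $\E\Phi_{i+1}\leq\E\Phi_i$ up to a negligible term. The exceptional events change $\E\Phi_{i+1}$ and the conditional moments below negligibly, so we disregard them.

Condition on the past at time $i$, and write $y=D_i$, $s=s_i$ and $\tau=\tau_{i+1}$. If $|y|>\tau^{2/3}$, then $\Phi_{i+1}\leq\exp(-c\tau^{1/3})$ is negligible. Otherwise put $\xi=(F(y+\Delta_i)-F(y))/\tau$. Then $|\xi|\leq\gamma^2$, and so
\begin{equation}\label{eq:super}
\log\frac{\E\Phi_{i+1}}{\Phi_i}\leq\frac{\alpha s^2}\tau-\frac{s^2F(y)}{\tau(\tau+s^2)}-\E\xi+\frac{1+\gamma^2}2\,\E\xi^2.
\end{equation}
Since $|\tau\xi-(1-\gamma)y\cdot\Delta_i|\leq2A^6$, we have
\[
\tau^2\,\E\xi^2\leq(1+\gamma^2)(1-\gamma)^2y^\top\Sigma_iy+CA^{13}.
\]

Suppose that $|y|\geq A$. The second term of $F$ is convex, so $\tau\E\xi\geq\frac{1-\gamma}2\operatorname{tr}\Sigma_i$. The right side of \eqref{eq:super} is then at most
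\[
\frac{s^2}\tau\Big[\alpha-\frac m2(1-\gamma)(1-\gamma^2)+\frac{CA^{13}}\tau\Big]+\frac{(1-\gamma)s^2|y|^2}{2\tau^2}\Big[(1+\gamma^2)^3(1-\gamma)-\frac\tau{\tau+s^2}\Big].
\]
Both brackets are at most $-\gamma/2+O(\gamma^2)<0$.

Suppose that $|y|<A$. The Hessian of $F$ is at least $cA^4\,\mathrm{Id}$ on the ball of radius $2A$, so $\E\xi\geq cA^4/\tau$. The positive terms in \eqref{eq:super} add up to at most $CA^2/\tau$, and the right side is again negative.

Consequently $\E\Phi_I\leq I^{-\alpha}\leq e^mI^{-m/2}$, up to a negligible term. On $\{|D_I|\leq A\}$ we have $\Phi_I\geq cA^{-15m/2}$. Markov's inequality completes the proof.
\end{proof}

\end{document}
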